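# The complexity of recognizing approximate critical points defined by augmented subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**
A point is $(\tau,\delta)$-critical for a difference of convex (DC) function if the set of augmented subgradients collected within distance $\tau$ contains a vector of norm at most $\delta$. The problem of recognizing such points is studied, with the radius relaxed to $\sigma\in[\tau,1]$ and the tolerance relaxed to $\gamma\delta$. Its complexity is shown to change at $\gamma=\sqrt{1+\sigma^{-2}}$. Above this value, if the subdifferential of the second component at the point is known, the inner loop of the augmented subgradient method, applied to a convex majorant, solves the problem for Lipschitz components with a dimension-free number of subgradients. Below this value the problem is strongly NP-hard even for the convex function $\|Ax-b\|_1$. If, in addition, $\sigma>\tau$ and $\gamma>1$, its oracle complexity in fixed dimension $n\ge2$ is of order $\delta^{-(n-2)/2}$, up to logarithmic factors. Omitting the linearization errors gives, for convex functions, the problem of testing Goldstein stationarity. This problem is strongly NP-hard for every $\gamma$, and the corresponding order is $\delta^{-(n-1)/2}$.

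**Keywords** Nonsmooth optimization · DC optimization · Augmented subgradients · Goldstein subdifferential · Computational complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 49J52

## 1 Introduction

Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex functions. We are concerned with approximate solutions of the problem

$$\begin{cases}\text{minimize}& f(x)=f_1(x)-f_2(x)\\ \text{subject to}& x\in\mathbb R^n.\end{cases}\tag{1}$$

Bagirov, Hoseini Monjezi and Taheri [2] proposed the augmented subgradient method (ASM-DC) for this problem. An augmented subgradient consists of a subgradient computed near $x$ and its linearization error at $x$. The augmented subgradients of $f_1$ from a ball of radius $\tau$, together with $\partial f_2(x)$, define a compact convex set $D_\tau f(x)\subset\mathbb R^{n+1}$. The shortest element of this set, when nonzero, gives a descent direction [2, Proposition 6]. If its norm is at most $\delta$, the point $x$ is called $(\tau,\delta)$-critical [2, Definition 2].

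The ASM-DC does not compute this element. Its inner loop builds a polytope inside $D_\tau f(x)$ and stops when it has either a short vector or a direction of sufficient decrease. The second outcome does not exclude that $x$ was already $(\tau,\delta)$-critical. We therefore ask how accurately the norm of the shortest augmented subgradient can be determined, and whether any algorithm does this better than the inner loop.

Related work falls into three groups. The first deals with the Goldstein subdifferential [9], the convex hull of the subgradients over a ball. Randomized methods find Goldstein stationary points of Lipschitz functions with dimension-free complexity [4, 19], while deterministic methods need exponentially many oracle calls on nonconvex functions [5, 12]. These results concern finding a stationary point or a descent step, not testing a given point. The shortest Goldstein subgradient is regarded as impractical to compute in general, with simply structured functions, such as piecewise linear ones, mentioned as exceptions [11].

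The second group deals with testing stationarity. Tian and So [16, 17] proved that testing approximate Fréchet and Clarke stationarity of piecewise affine functions is co-NP-hard and NP-hard, respectively. Ye [18] studied the parameterized complexity of these tests. This is the closest earlier work, but its hardness comes from nonconvexity. For $\|Ax-b\|_1$ both tests are convex quadratic programs.

The third group deals with codifferentials and hypodifferentials, whose elements also pair a slope with an error term. Dolgopolik [6] develops their theory for convex functions, including hypodifferentials that represent a function globally. We use such a representation as a tractable relaxation of $D_\tau f(x)$.

In this paper we study tests that must accept every $(\tau,\delta)$-critical point and reject every point that is not $(\sigma,\gamma\delta)$-critical. We also study the same tests with the linearization errors omitted. For convex functions these are tests of Goldstein stationarity. Table 1 collects the results. In it $\gamma_\sigma=\sqrt{1+\sigma^{-2}}$ and $K=L/\delta$, where $L$ is a Lipschitz constant of both components.

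**Table 1** Complexity of recognition for fixed $\gamma$ and $0<\tau<\sigma\le1$. In the last two columns $\partial f_2(x)$ is given and $f_1$ is accessed through an oracle

| Test | Components $\lVert A_ix-b_i\rVert_1$ | Calls for fixed $n\ge2$ | Calls for growing $n$ and large fixed $K$ |
|---|---|---|---|
| Augmented, $\gamma>\gamma_\sigma$ | polynomial time | $O(\log K)$ | $O(K^2)$ |
| Augmented, $1<\gamma<\gamma_\sigma$ | strongly NP-hard | $K^{(n-2)/2}$, up to logarithms | at least exponential in $n$ |
| Errors omitted, $\gamma>1$ | strongly NP-hard | $K^{(n-1)/2}$, up to logarithms | at least exponential in $n$ |

The bound $O(K^2)$ is attained by the inner loop of the ASM-DC. Hence no dimension-free algorithm improves on the approximation factor of this loop. All lower bounds hold already for $f_2=0$, and the oracle lower bounds hold for randomized algorithms. We are not aware of an earlier hardness result for testing Goldstein stationarity of a convex function.

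Section 2 defines the recognition problems and states the known results that we use. Algorithms are given in Sect. 3 and lower bounds in Sect. 4. Section 5 concludes the paper.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\bar B_r$ for the closed ball of radius $r$ about the origin, and $a_+=\max\{a,0\}$. We also put

$$\omega(z)=\sqrt{1+\|z\|^2},\qquad \gamma_r=\sqrt{1+r^{-2}}.$$

The point $x\in\mathbb R^n$ to be tested is fixed throughout.

**Definition 1** [2] For $y\in\bar B_\tau$ and $\xi\in\partial f_1(x+y)$, the pair $(\alpha,\xi)$ with

$$\alpha=f_1(x)-f_1(x+y)+\xi^Ty\ge0$$

is an augmented subgradient of $f_1$ at $x$. The convex hull of all such pairs is denoted by $D_\tau f_1(x)$, and

$$D_\tau f(x)=D_\tau f_1(x)-\big(\{0\}\times\partial f_2(x)\big).$$

These pairs form a compact set, because $\partial f_1$ is locally bounded and has a closed graph. Thus $D_\tau f(x)$ is compact and convex. Define

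$$\mu_\tau=\min\{\|w\|:\ w\in D_\tau f(x)\},\qquad \nu_\tau=\min\{\|\xi\|:\ (\alpha,\xi)\in D_\tau f(x)\}.$$

Both numbers are nonincreasing in $\tau$. The point $x$ is $(\tau,\delta)$-critical if $\mu_\tau\le\delta$. The number $\nu_\tau$ is the distance between $\partial f_2(x)$ and the Goldstein subdifferential $\operatorname{conv}\partial f_1(x+\bar B_\tau)$. For $f_2=0$ it is the norm of the shortest Goldstein subgradient of $f$.

**Definition 2** Fix $0<\tau\le\sigma\le1$ and $\gamma\ge1$. An algorithm solves the problem $\mathrm{Aug}(\tau,\sigma,\gamma)$ if, given $f_1,f_2,x$ and $\delta>0$, it accepts whenever $\mu_\tau\le\delta$ and rejects whenever $\mu_\sigma>\gamma\delta$. In all other cases either answer is allowed. The problem $\mathrm{Gol}(\tau,\sigma,\gamma)$ is defined in the same way with $\nu$ in place of $\mu$.

Exact recognition of $(\tau,\delta)$-critical points is the problem $\mathrm{Aug}(\tau,\tau,1)$. We use two models of the input.

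- In the *explicit model*, $f_i(x)=\|A_ix-b_i\|_1$ for $i=1,2$, all data are rational, and we measure running time.
- In the *oracle model*, $f_1$ and $f_2$ are $L$-Lipschitz on $\mathbb R^n$, with $L\ge2\delta$ known, and the set $\partial f_2(x)$ is given. At any requested point an oracle returns the value of $f_1$ and one subgradient. An algorithm must work for every such oracle, and only the calls are counted.

Constants in $O(\cdot)$ may depend on $\tau,\sigma,\gamma$. Constants in $O_n(\cdot)$ may also depend on $n$.

We use the polynomial-time solvability of convex quadratic programs with rational data [13], and the following two theorems.

**Theorem 1** [10] *Let $X\subset\mathbb R^k$ be a bounded convex set with nonempty interior. Every closed half-space containing the centroid of $X$ contains at least the fraction $1/\mathrm e$ of its volume.*

**Theorem 2** *The following problems are NP-hard.*

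(i) [1, 8] *For any fixed $\varepsilon\in(0,1)$: given a graph on $N$ vertices and an integer $1\le k\le N$, distinguish the case where some independent set has $k$ vertices from the case where every independent set has at most $\varepsilon k$ vertices.*

(ii) [14] *Given a list of triples $(i,j,l)\in\{1,\dots,N\}^3$, decide whether there is $u\in\{-1,1\}^N$ such that $u_i=u_j=u_l$ holds for no listed triple.*

## 3 Recognition algorithms

We first express $\mu_\tau$ as a supremum. This gives two simple tests above the threshold $\gamma_\sigma$. We then design an algorithm that also works below it.

### 3.1 The shortest augmented subgradient

For a nonempty compact convex set $W\subset[0,\infty)\times\mathbb R^n$, let

$$\psi_W(z)=\max_{(\alpha,\xi)\in W}\{-\alpha+\xi^Tz\}.$$

**Proposition 1** *For every such $W$ and every $r>0$,*

$$\min_{w\in W}\|w\|=\sup_{z\in\mathbb R^n}\frac{-\psi_W(z)}{\omega(z)}\le\gamma_r\max_{z\in\bar B_r}\frac{-\psi_W(z)}{\omega(z)}.\tag{2}$$

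*Proof* Let $\bar w=(\bar\alpha,\bar\xi)$ be the shortest element of $W$. For all $z$ we have $-\psi_W(z)\le\bar\alpha-\bar\xi^Tz\le\|\bar w\|\omega(z)$.

Conversely, $\bar\alpha\alpha+\bar\xi^T\xi\ge\|\bar w\|^2$ for all $(\alpha,\xi)\in W$. Since $\alpha\ge0$, this remains true when $\bar\alpha$ on the left is replaced by any $a>\bar\alpha$. For $z=-\bar\xi/a$ we get

$$\frac{-\psi_W(z)}{\omega(z)}\ge\frac{\|\bar w\|^2}{\sqrt{a^2+\|\bar\xi\|^2}}.$$

Letting $a\downarrow\bar\alpha$ proves the equality in (2).

Denote the maximum in (2) by $h$. Then $h\ge-\psi_W(0)\ge0$. If $\|z\|>r$, convexity and $\psi_W(0)\le0$ give $\psi_W(rz/\|z\|)\le(r/\|z\|)\psi_W(z)$. Therefore

$$-\psi_W(z)\le\frac{\|z\|}{r}\,h\sqrt{1+r^2}\le\gamma_rh\,\omega(z).\qquad\square$$

Consider the convex function

$$\psi(z)=f_1(x+z)-f_1(x)-\min_{\xi_2\in\partial f_2(x)}\xi_2^Tz,\tag{3}$$

which majorizes $f(x+z)-f(x)$. Write $\psi_\tau$ for $\psi_W$ with $W=D_\tau f(x)$. The subgradient inequality gives $\psi_\tau\le\psi$.

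One oracle call at $x+z$ yields an augmented subgradient $(\alpha,\xi_1)$ of $f_1$. Taking a minimizer $\xi_2$ in (3), we obtain a vector

$$w(z)=(\alpha,\xi),\quad \xi=\xi_1-\xi_2,\quad\text{with}\quad-\alpha+\xi^Tz=\psi(z).\tag{4}$$

If $z\in\bar B_\tau$, then $w(z)\in D_\tau f(x)$. Hence $\psi_\tau=\psi$ on $\bar B_\tau$. Proposition 1 with $r=\tau$ now gives the following estimate.

**Corollary 1** *Let $\mu_\infty=\sup_z\{-\psi(z)/\omega(z)\}$. Then $\mu_\infty\le\mu_\tau\le\gamma_\tau\mu_\infty$ for every $\tau>0$.*

### 3.2 Two tests above the threshold

The *inner loop test* with parameter $c_1\in(0,1)$ starts from $W_1=\{w(0)\}$. At iteration $k$ it computes the shortest element $\bar w_k=(\bar\alpha_k,\bar\xi_k)$ of $W_k$ and accepts if $\|\bar w_k\|<\gamma\delta$. Otherwise it sets $z_k=-\sigma\bar\xi_k/\|\bar w_k\|$ and rejects if

$$\psi(z_k)\le-c_1\sigma\|\bar w_k\|.\tag{5}$$

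If neither happens, it continues with $W_{k+1}=\operatorname{conv}(W_k\cup\{w(z_k)\})$. These are Steps 1–4 of the ASM-DC, applied to $\psi$ at the origin with radius $\sigma$. When $f_2$ is affine, they coincide with the inner loop for $f$ itself.

**Theorem 3** (i) *If $\gamma\ge\gamma_\sigma$, then $\mathrm{Aug}(\tau,\sigma,\gamma)$ is solvable in polynomial time in the explicit model.*

(ii) *If $\gamma>\gamma_\sigma$ and $c_1\in(\gamma_\sigma/\gamma,1)$, then the inner loop test solves $\mathrm{Aug}(\tau,\sigma,\gamma)$ in the oracle model with at most $2+\big(6L/((1-c_1)\gamma\delta)\big)^2$ calls.*

*Proof* (i) By Corollary 1 it is correct to accept exactly when $\mu_\infty\le\delta$. Put $h_i=A_ix-b_i$. Then $\psi=\psi_W$ for

$$W=\Big\{\big(\|h_1\|_1-u^Th_1,\ A_1^Tu-A_2^Tv\big):\ \|u\|_\infty\le1,\ \|v\|_\infty\le1,\ v^Th_2=\|h_2\|_1\Big\}.$$

By Proposition 1, $\mu_\infty^2=\min_{w\in W}\|w\|^2$. This is a convex quadratic program in $(u,v)$.

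(ii) Since $W_k\subseteq D_\sigma f(x)$, acceptance implies $\mu_\sigma<\gamma\delta$. Since $\|z_k\|\le\sigma$, rejection implies

$$\mu_\tau\ge\mu_\infty\ge\frac{c_1\sigma\gamma\delta}{\sqrt{1+\sigma^2}}>\delta.$$

Thus both answers are correct.

We count the iterations as in the proof of [2, Proposition 7]. Suppose that (5) fails, and let $w=w(z_k)=(\alpha,\xi)$. From $\sigma\le1$ and (4) we obtain

$$w^T\bar w_k\le\frac{\alpha\|\bar w_k\|}{\sigma}+\xi^T\bar\xi_k=-\frac{\|\bar w_k\|}{\sigma}\psi(z_k)<c_1\|\bar w_k\|^2.$$

All elements of $D_\sigma f(x)$ have norm at most $3L$. Hence, for $t\in[0,1]$,

$$\|\bar w_{k+1}\|^2\le\|\bar w_k+t(w-\bar w_k)\|^2\le\|\bar w_k\|^2-2t(1-c_1)\|\bar w_k\|^2+36L^2t^2.$$

Take $t=(1-c_1)\|\bar w_k\|^2/(36L^2)$ and put $c=(1-c_1)^2/(36L^2)$. Then $\|\bar w_{k+1}\|^2\le\|\bar w_k\|^2(1-c\|\bar w_k\|^2)$, so $\|\bar w_k\|^{-2}$ grows by at least $c$ per iteration. Apart from the initial call, iteration $k$ uses the oracle only if $\|\bar w_k\|\ge\gamma\delta$, which forces $(k-1)c\le(\gamma\delta)^{-2}$. $\square$

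### 3.3 Cutting-plane models

To go below the threshold we must estimate $\psi_\tau(z)$ at points $z$ outside $\bar B_\sigma$. For the rest of Sect. 3 we work in the oracle model and divide $f_1,f_2,\delta$ by $L$. Thus $L=1$ and $\delta\le1/2$.

A *model* of a convex function $\varphi$ is the maximum $m$ of the linearizations of $\varphi$ obtained from the oracle. Clearly $m\le\varphi$. We build models with the following form of the classical centre of gravity method (see [15]).

**Proposition 2** *Let $X_0=X$ be a compact convex set of dimension $k\ge1$ and diameter at most $\Delta$, and let $C,\eta>0$. In round $j$, let $y_j$ be the centroid of $X_{j-1}$, let $G_j$ be any convex $C$-Lipschitz function on $X$ with $G_j(y_j)\ge0$, and put $X_j=\{y\in X_{j-1}:G_j(y)<0\}$. Stop once*

$$\max_{i\le j}G_i(y)\ge-\eta\quad\text{for all }y\in X.$$

*This process is well defined and has at most $1+3k\ln(1+C\Delta/\eta)$ rounds.*

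*Proof* If the process does not stop in round $j$, then $\max_{i\le j}G_i(y^*)<-\eta$ for some $y^*\in X$. Hence $X_j$ contains $y^*+\lambda(X-y^*)$ with $\lambda=(1+C\Delta/\eta)^{-1}$. In particular, it has positive $k$-dimensional volume.

Each convex set $X_i$ misses the centroid of $X_{i-1}$, so it lies on one side of a hyperplane through this centroid. Theorem 1 gives $\lambda^k\le(1-1/\mathrm e)^j\le\mathrm e^{-j/3}$. $\square$

Next we approximate, all at once, the affine minorants of $\varphi$ that have a prescribed restriction to a line. The use of a net on a surrounding sphere comes from the polytope approximations of Dudley [7] and of Bronshtein and Ivanov [3]. Given a unit vector $d$, we write points as $y=td+v$ with $v\perp d$.

**Proposition 3** *Let $n\ge2$ and let $\varphi$ be convex and $2$-Lipschitz. Let a unit vector $d$ and numbers $\alpha\in\mathbb R$, $\beta\in[-2,2]$, $\eta\in(0,1/2]$ be given. With $O_n(\eta^{-(n-2)/2}\log(1/\eta))$ calls at points of $\bar B_\sigma$, one can build a model $m$ with the following property. If*

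$$\ell(y)=-\alpha+\beta t+p^Tv,\qquad p\perp d,\quad\|p\|\le2,\tag{6}$$

*satisfies $\ell\le\varphi$ on $\bar B_\sigma$, then $m\ge\ell-2\eta$ on $\bar B_\sigma$.*

*Proof* The sphere $\{q\perp d:\|q\|=3\}$ has dimension $n-2$. It therefore has a $\sqrt\eta$-net $Q$ with $O_n(\eta^{-(n-2)/2})$ points. For each $q\in Q$ run the process of Proposition 2 on $\bar B_\sigma$ with

$$G_j(y)=\ell_j(y)+\alpha-\beta t-q^Tv+\lambda_j\|v\|.$$

Here $\ell_j$ is the linearization of $\varphi$ at $y_j$, and $\lambda_j$ is the least number in $[0,5]$ for which $G_j(y_j)\ge0$. If there is no such number, the run is abandoned. The functions $G_j$ are convex and $12$-Lipschitz, so the number of calls is as stated. Let $m$ be the model formed from all runs.

Let $\ell\le\varphi$ be as in (6). On $\bar B_\sigma$ we have

$$\varphi(y)+\alpha-\beta t-q^Tv+\|q-p\|\|v\|\ge(p-q)^Tv+\|q-p\|\|v\|\ge0.$$

Since $\|q-p\|\le5$, no run is abandoned, and always $\lambda_j\le\|q-p\|$. The stopping condition gives

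$$m(y)\ge\ell(y)-\big(\|q-p\|\|v\|-(q-p)^Tv\big)-\eta,\qquad y\in\bar B_\sigma,\ q\in Q.\tag{7}$$

If $v=0$, this proves the claim. Otherwise put $u=v/\|v\|$. There is $\zeta\ge1$ with $\|p+\zeta u\|=3$, and there is $q\in Q$ with $\|q-p-\zeta u\|^2\le\eta$. Then

$$\|q-p\|-(q-p)^Tu\le\frac{\|q-p\|^2+\zeta^2}{2\zeta}-(q-p)^Tu=\frac{\|q-p-\zeta u\|^2}{2\zeta}\le\frac\eta2.$$

As $\|v\|\le1$, the claim follows from (7). $\square$

The next proposition is where the linearization errors help. A linearization with error $\alpha$ gains a fixed fraction of $\alpha$ when its argument is moved slightly outward. It is therefore enough to find it with accuracy proportional to $\alpha+\delta$. At that accuracy, only a bounded number of restrictions to the relevant line must be tried for each scale of $\alpha+\delta$.

**Proposition 4** *Fix $\kappa\in(0,1]$ and $R\ge\sigma$. If $R>\sigma$, assume that $\tau<\sigma$ and $n\ge2$. There is a procedure which, for $z\in\bar B_R$, returns $(\hat\alpha,\hat\xi)\in D_\sigma f(x)$ such that $\mu_\tau\le\delta$ implies*

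$$-\hat\alpha+\hat\xi^Tz+(1+2\kappa)\delta\,\omega(z)\ge0.\tag{8}$$

*It uses one call if $\|z\|\le\sigma$. Otherwise it uses $O_n(\delta^{-(n-2)/2}\log^2(1/\delta))$ calls, where the constant also depends on $\kappa$ and $R$.*

*Proof* By Proposition 1, $\mu_\tau\le\delta$ means that $\psi_\tau\ge-\delta\omega$ everywhere. If $\|z\|\le\sigma$, return $w(z)$. Then (8) follows from (4) and $\psi\ge\psi_\tau$.

Let $\|z\|>\sigma$ and $d=z/\|z\|$. Take a minimizer $\xi_2$ in (3) and put

$$\varphi(y)=f_1(x+y)-f_1(x)-\xi_2^Ty,\qquad\theta=\frac{\sigma-\tau}{1+R}.$$

The function $\varphi$ is $2$-Lipschitz. Its linearizations at points of $\bar B_\sigma$ have the form $-\hat\alpha+\hat\xi^Ty$ with $(\hat\alpha,\hat\xi)\in D_\sigma f(x)$.

The procedure first linearizes $\varphi$ at $\sigma d$. Next, for each $a\in\{\delta,2\delta,4\delta,\dots\}$ with $a\le5$, it sets $\eta=\kappa\theta a/10$ and applies Proposition 3 to every pair

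$$(\alpha',\beta')\in\eta\mathbb Z^2,\qquad0\le\alpha'\le a+2\eta,\qquad|\beta'|\le\min\{2,\,2\gamma_\sigma a\}.\tag{9}$$

It forms the model $m$ from all calls and returns the pair whose linearization is largest at $z$. There are $O(\log(1/\delta))$ values of $a$, each with a bounded number of pairs (9). This gives the stated number of calls.

Assume that $\mu_\tau\le\delta$. We must show that $m(z)\ge-(1+2\kappa)\delta\omega(z)$. If $\varphi(\sigma d)\ge0$, the linearization at $\sigma d$ is nonpositive at the origin and nonnegative at $\sigma d$. It is then nonnegative at $z$, and we are done. So let $\varphi(\sigma d)<0$.

Put $z_0=z/(1+\kappa)$. The vector $\xi_2$ also minimizes $\xi_2^Tz_0$ over $\partial f_2(x)$. Hence there is a linearization $\ell$ of $\varphi$ at some $y_0\in\bar B_\tau$ with

$$\ell(z_0)=\psi_\tau(z_0)\ge-\delta\omega(z).$$

Write $\ell$ in the form (6). Then $0\le\alpha\le2$, $|\beta|\le2$, and

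$$\ell(z)=(1+\kappa)\ell(z_0)+\kappa\alpha\ge-(1+\kappa)\delta\omega(z)+\kappa\alpha.\tag{10}$$

From $\ell(\sigma d)<0$ we get $\beta<\alpha/\sigma\le\gamma_\sigma\alpha$. From (10) we get $\beta\ge-2\delta\omega(z)/\|z\|\ge-2\gamma_\sigma\delta$. Choose the value $a$ with $a/2<\alpha+\delta\le a$. Then $a\le5$ and $|\beta|\le2\gamma_\sigma a$.

Round $\beta$ toward zero to a multiple $\beta'$ of $\eta$, and take a multiple $\alpha'$ of $\eta$ in $[\alpha+\eta,\alpha+2\eta]$. This pair satisfies (9). The function $\ell'(y)=-\alpha'+\beta't+p^Tv$ lies between $\ell-3\eta$ and $\ell$ on $\bar B_\sigma$. By Proposition 3,

$$m\ge\ell-5\eta\quad\text{on }\bar B_\sigma.$$

The point $y_1=y_0+\theta(z-y_0)$ belongs to $\bar B_\sigma$. The function $m-\ell$ is convex and nonpositive at $y_0$. Therefore $-5\eta\le(m-\ell)(y_1)\le\theta(m-\ell)(z)$, that is,

$$m(z)\ge\ell(z)-\kappa a/2\ge\ell(z)-\kappa(\alpha+\delta).$$

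Together with (10) and $\omega(z)\ge1$, this gives the required inequality. $\square$

### 3.4 The algorithm and its complexity

For $\gamma>1$ choose $\kappa\in(0,1]$ and $R\ge\sigma$ such that

$$(1+3\kappa)\gamma_R\le\gamma.\tag{11}$$

This is possible because $\gamma_R\to1$ as $R\to\infty$. If $\gamma>\gamma_\sigma$, we take $R=\sigma$.

---

**Algorithm 1:** Recognition of approximate critical points.

**Data:** Radii $\tau,\sigma$, factor $\gamma>1$, tolerance $\delta$, and parameters $\kappa,R$ satisfying (11).

**Result:** An answer to $\mathrm{Aug}(\tau,\sigma,\gamma)$.

**Step 0.** (Start). Set $X_0=\bar B_R$ and $j=1$.

**Step 1.** (New element). Let $z_j$ be the centroid of $X_{j-1}$. Apply Proposition 4 to $z_j$, and denote the result by $w_j=(\alpha_j,\xi_j)$. Put

$$G_j(z)=-\alpha_j+\xi_j^Tz+(1+2\kappa)\delta\omega(z).$$

**Step 2.** (Rejection). If $G_j(z_j)<0$, then REJECT.

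**Step 3.** (Acceptance). If $W_j=\operatorname{conv}\{w_1,\dots,w_j\}$ contains a vector of norm at most $\gamma\delta$, then ACCEPT.

**Step 4.** (Cut). Set $X_j=\{z\in X_{j-1}:G_j(z)<0\}$, increase $j$ by one, and return to Step 1.

---

The algorithm searches for a point $z$ that proves $\mu_\tau>\delta$ through formula (2). If the search fails, the collected augmented subgradients certify $(\sigma,\gamma\delta)$-criticality.

**Theorem 4** *Algorithm 1 solves $\mathrm{Aug}(\tau,\sigma,\gamma)$ in the oracle model with*

(i) *$O(n\log(L/\delta))$ calls if $\gamma>\gamma_\sigma$;*

(ii) *$O_n\big((L/\delta)^{(n-2)/2}\log^3(L/\delta)\big)$ calls if $\gamma>1$, $\tau<\sigma$ and $n\ge2$.*

*Proof* Rejection implies $\mu_\tau>\delta$ by Proposition 4. Acceptance implies $\mu_\sigma\le\gamma\delta$ because $W_j\subseteq D_\sigma f(x)$.

Suppose that iteration $j$ reaches Step 4. By (2) with $r=R$ and by (11), there is $z\in\bar B_R$ with $\psi_{W_j}(z)<-(1+3\kappa)\delta\omega(z)$. Hence $\max_{i\le j}G_i(z)<-\kappa\delta$. The functions $G_i$ are convex and $4$-Lipschitz, and $G_i(z_i)\ge0$. Proposition 2 with $\eta=\kappa\delta$ shows that the algorithm is well defined and has $O(n\log(1/\delta))$ iterations. Proposition 4 gives the cost of each. $\square$

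Without linearization errors we use a different test. It approximates $f_1$ on a surface that surrounds the smaller ball.

**Theorem 5** *If $\gamma>1$, $\tau<\sigma$ and $n\ge2$, then $\mathrm{Gol}(\tau,\sigma,\gamma)$ can be solved deterministically in the oracle model with $O_n\big((L/\delta)^{(n-1)/2}\log(L/\delta)\big)$ calls.*

*Proof* We may assume $\gamma\le2$. Put $\varphi(y)=f_1(x+y)$ and $\eta=(\gamma-1)(\sigma-\tau)\delta/4$. Fix a polytope $\Pi$ with $\bar B_{(\tau+\sigma)/2}\subseteq\Pi\subseteq\bar B_\sigma$.

Let $X$ be a facet of $\Pi$ and $H$ its affine hull. Take a $\sqrt\eta$-net of $H\cap\bar B_2$ with $O_n(\eta^{-(n-1)/2})$ points. For each net point $p$ put $g_p(y)=\frac12\|y-p\|^2$ and run the process of Proposition 2 on $X$ with

$$G_j=\ell_j+g_p-(\varphi+g_p)(y_j),$$

where $\ell_j$ is the linearization of $\varphi$ at $y_j$. These functions are $4$-Lipschitz on $X$, so treating all facets takes the stated number of calls. The resulting model satisfies

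$$m+g_p\ge\min_X(\varphi+g_p)-\eta\quad\text{on }X.\tag{12}$$

Let $y\in X$, and let $\xi_H$ be the component parallel to $H$ of a subgradient of $\varphi$ at $y$. Choose a net point $p$ within distance $\sqrt\eta$ of $y+\xi_H$. For all $y'\in X$,

$$(\varphi+g_p)(y')-(\varphi+g_p)(y)\ge(\xi_H+y-p)^T(y'-y)+\tfrac12\|y'-y\|^2\ge-\eta/2.$$

With (12), this shows that $m\ge\varphi-2\eta$ on the boundary of $\Pi$.

Now let $y\in\bar B_\tau$, $\xi\in\partial\varphi(y)$, and let $d$ be a unit vector. For some $t\ge(\sigma-\tau)/2$ the point $y+td$ lies on the boundary of $\Pi$. A collected linearization $\ell$ that attains $m(y+td)$ satisfies

$$\ell(y+td)\ge\varphi(y+td)-2\eta\ge\ell(y)+t\xi^Td-2\eta.$$

Its slope in the direction $d$ is therefore at least $\xi^Td-(\gamma-1)\delta$. Let $S$ be the convex hull of the collected subgradients. Comparing support functions, we get

$$\operatorname{conv}\partial\varphi(\bar B_\tau)\subseteq S+\bar B_{(\gamma-1)\delta}.$$

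Also $S\subseteq\operatorname{conv}\partial\varphi(\bar B_\sigma)$. Thus it is correct to accept exactly when the distance between $S$ and $\partial f_2(x)$ is at most $\gamma\delta$. $\square$

## 4 Lower bounds

We now show that the threshold and the two exponents of Sect. 3 cannot be improved. All functions constructed in the proofs are convex, that is, $f_2=0$, and the tested point is the origin. We write points as $(y,t)$ with $t\in\mathbb R$, and augmented subgradients as $(\alpha,\xi_y,\xi_t)$.

### 4.1 The explicit model

**Theorem 6** *If $1\le\gamma<\gamma_\sigma$, then $\mathrm{Aug}(\tau,\sigma,\gamma)$ is NP-hard. This holds even for $f(x)=\|Ax-b\|_1$ when $\delta$ and the entries of $A$ and $b$ are integers bounded by a polynomial in $n$.*

*Proof* Fix rational constants $\rho,\eta,q$ and $\varepsilon\in(0,1)$, in this order, such that

$$\sigma<\rho\le2,\quad\gamma_\rho>\gamma,\qquad0<\eta<\rho-\sigma,\qquad\frac1{\gamma_\rho}\le q<\frac1\gamma,\qquad\frac{1-3\varepsilon}{\sqrt{1+\varepsilon^2}}>\gamma q.$$

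Take an instance of the problem in Theorem 2(i), with vertices $1,\dots,N$ and edge set $E$. Put $M=\lceil3N/\tau\rceil$, $P=N/(\varepsilon\eta)$ and $\delta=qk/3$. Define

$$F(y,t)=-\frac k3t+\sum_{i=1}^N(t+My_i-\rho)_++P\sum_{\{i,j\}\in E}(My_i+My_j-\eta)_++M\|y\|_1.$$

Each active vertex term raises the slope in $t$. The edge terms make the linearization error large whenever two adjacent vertex terms are active.

At any point, a subgradient of $F$ assigns weights $\theta_i,\theta_{ij}\in[0,1]$ to the terms $(\cdot)_+$. A weight is $1$ if the argument of its term is positive and $0$ if it is negative. The first and last terms of $F$ have no linearization error at the origin. Hence

$$\alpha=\rho\sum_i\theta_i+P\eta\sum_{\{i,j\}\in E}\theta_{ij},\qquad\xi_t=\sum_i\theta_i-\frac k3.\tag{13}$$

Suppose first that there is an independent set $I$ with $|I|=k$. Take $t=0$, $My_i=3$ for $i\in I$, and $My_i=-3$ for $i\notin I$. This point lies in $\bar B_\tau$. The active vertex terms are exactly those in $I$, and no edge term is active. Thus $D_\tau F(0)$ contains a vector $(\rho k,Mg,2k/3)$ with $\|g\|_\infty\le2$.

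The subgradients at the origin contribute the vectors $(0,Mv,-k/3)$ for all $\|v\|_\infty\le1$. Let $\lambda=1/(3(1+\rho^2))$ and $v=-\lambda g/(1-\lambda)$. Since $\lambda\le1/3$, we have $\|v\|_\infty\le1$. Combining the two vectors with weights $\lambda$ and $1-\lambda$ gives

$$\frac{k}{3(1+\rho^2)}\,(\rho,\,0,\,-\rho^2)\in D_\tau F(0).$$

Consequently $\mu_\tau\le k/(3\gamma_\rho)\le\delta$.

Suppose now that every independent set has at most $\varepsilon k$ vertices. Take a subgradient at a point of $\bar B_\sigma$, and let $I=\{i:\theta_i>0\}$. For $i\in I$ we have $My_i\ge\rho-\sigma>\eta$. If $I$ is independent, then $\sum_i\theta_i\le\varepsilon k$. Otherwise $\theta_{ij}=1$ for some edge, and (13) gives $\varepsilon\alpha\ge\varepsilon P\eta=N\ge\sum_i\theta_i$. In both cases

$$\varepsilon\alpha-\xi_t\ge(1-3\varepsilon)\frac k3.$$

This linear inequality holds on all of $D_\sigma F(0)$. By the Cauchy–Schwarz inequality,

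$$\mu_\sigma\ge\frac{1-3\varepsilon}{\sqrt{1+\varepsilon^2}}\cdot\frac k3>\gamma\delta.$$

It remains to put $F$ in the required form. Since $a_+=(|a|+a)/2$, the function $F$ is a sum of absolute values of affine functions, a linear function $c^Tz$ of $z=(y,t)$, and a constant. On $\bar B_2$ we have $c^Tz=\big|c^Tz+2\|c\|_1\big|-2\|c\|_1$. Therefore $F$ differs on $\bar B_2$ from some $\|Az-b\|_1$ by a constant, and the two functions have the same sets $D_\tau$ and $D_\sigma$. Multiplying $A$, $b$ and $\delta$ by a fixed common denominator gives polynomially bounded integers. $\square$

In particular, unless P = NP, no polynomial-time algorithm approximates $\mu_\tau$ within a fixed factor smaller than $\sqrt{1+\tau^{-2}}$. By Corollary 1 and the proof of Theorem 3(i), this factor itself is attained. For $\nu_\tau$ no finite factor is possible unless P = NP, as the next theorem shows.

**Theorem 7** *For $f(x)=\|Ax-b\|_1$ with polynomially bounded integer data, it is NP-hard to distinguish $\nu_\tau=0$ from $\nu_\sigma\ge1$. Hence $\mathrm{Gol}(\tau,\sigma,\gamma)$ is strongly NP-hard for every $\gamma\ge1$.*

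*Proof* Take a list $E$ of triples as in Theorem 2(ii). Put $M=\lceil5N/\tau\rceil$ and

$$F(y,t)=-Nt+\sum_{i=1}^N\big(M|y_i|-4+t\big)_++\sum_{(i,j,l)\in E}\big(M|y_i+y_j+y_l|-6-t\big)_+.$$

Suppose that a suitable $u\in\{-1,1\}^N$ exists. The points $(\pm5u/M,0)$ lie in $\bar B_\tau$. At these points all arguments in the first sum equal $1$, and all arguments in the second sum equal $-1$. The gradients there are $(\pm Mu,0)$, so $\nu_\tau=0$.

Suppose that no such $u$ exists, and let $(y,t)\in\bar B_\sigma$. Each term of the first sum contributes at most $1$ to $\xi_t$, and each term of the second sum at most $0$. If $M|y_i|<3$ for some $i$, the corresponding term contributes $0$. Otherwise all $M|y_i|\ge3$, and the signs of $y$ are constant on some listed triple. For this triple $M|y_i+y_j+y_l|\ge9$, so its term contributes $-1$. In both cases $\xi_t\le-1$. Hence $\nu_\sigma\ge1$.

On $\bar B_2$ each term has the form $(|a|-c)_+$ with $c>0$, and so equals $(a-c)_++(-a-c)_+$. The conversion used in Theorem 6 therefore applies to $2F$ and gives integer data. For the last assertion take $\delta=1/\lceil2\gamma\rceil$. $\square$

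**Remark 1** The representation of the function matters. If a convex $f$ is given as the maximum of listed affine pieces, one quadratic program per piece decides whether that piece is active somewhere in the ball. For rational $\tau$, both $\mu_\tau^2$ and $\nu_\tau^2$ are then computable in polynomial time. Theorems 6 and 7 show that, unless P = NP, this fails for sums of absolute values, although an exact minimizer of such a sum is found by linear programming.

### 4.2 The oracle model

Here algorithms may be randomized, and they need to be correct only with probability $2/3$. We use the standard argument of hiding a modification in one of many disjoint regions (see [15]).

**Proposition 5** *Let $F_0,F_1,\dots,F_J$ be convex $L$-Lipschitz functions with $F_j\ge F_0$, and suppose that the sets $Z_j=\{F_j>F_0\}$ are pairwise disjoint. An algorithm that must reject $F_0$ and accept each of $F_1,\dots,F_J$ needs at least $J/3$ calls.*

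*Proof* Outside $Z_j$, every subgradient of $F_0$ is a subgradient of $F_j$. We may therefore choose oracles for $F_0$ and $F_j$ that agree there. If the algorithm makes at most $T$ calls, then for some $j$ its run on $F_0$ visits $Z_j$ with probability at most $T/J$. Its acceptance probabilities on $F_0$ and $F_j$ then differ by at most $T/J$. They must differ by at least $1/3$. $\square$

We also use the fact that a $k$-dimensional ball of radius $r_0$ contains at least $(r_0/r)^k$ points at mutual distance at least $r$. This follows by comparing volumes.

**Theorem 8** *Let $n\ge2$.*

(i) *If $1\le\gamma<\gamma_\sigma$ and $L\tau\ge192\delta$, every algorithm for $\mathrm{Aug}(\tau,\sigma,\gamma)$ needs at least*

$$\frac13\Big(\frac{L\tau}{192\,\delta}\Big)^{(n-2)/2}\ \text{calls}.$$

(ii) *If $\gamma\ge1$ and $L\tau\ge1024\gamma\sigma\delta$, every algorithm for $\mathrm{Gol}(\tau,\sigma,\gamma)$ needs at least*

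$$\frac13\Big(\frac{L\tau}{1024\,\gamma\sigma\delta}\Big)^{(n-1)/2}\ \text{calls}.$$

*Proof* (i) Choose $\rho\in(\sigma,2]$ with $\gamma_\rho>\gamma$. Put $\beta=\gamma_\rho\delta$ and $\varepsilon=6\delta/(L\tau)\le1/32$. Then $\beta\rho=\delta\sqrt{1+\rho^2}<3\delta$, so $\beta<3\delta/\tau\le L/2$. For unit vectors $a\in\mathbb R^{n-1}$ define the convex $L$-Lipschitz functions

$$F_0(y,t)=\frac L2\|y\|-\beta\min\{t,\rho\},\qquad F_a(y,t)=\max\Big\{F_0(y,t),\ (1+\varepsilon)\frac L2|a^Ty|-\beta\rho\Big\}.$$

All subgradients of $F_0$ on $\bar B_\sigma$ have $\xi_t=-\beta$. Hence $\mu_\sigma\ge\beta>\gamma\delta$, and $F_0$ must be rejected.

At the points $(\pm\tau a,0)$ the second expression in $F_a$ exceeds the first by $3\delta-\beta\rho>0$. The two corresponding augmented subgradients have midpoint $(\beta\rho,0,0)$. The origin contributes $(0,0,-\beta)$. The segment joining these two vectors is at distance $\beta/\gamma_\rho=\delta$ from zero. Hence $F_a$ must be accepted.

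If $F_a(y,t)>F_0(y,t)$, then $(1+\varepsilon)|a^Ty|>\|y\|$. So $y\ne0$, and $y/\|y\|$ is at distance less than $r/2$ from $a$ or from $-a$, where $r=\sqrt{8\varepsilon}\le1/2$.

Take $a=(v,\sqrt{1-\|v\|^2})$, where $v$ runs through a largest $r$-separated subset of the ball of radius $1/2$ in $\mathbb R^{n-2}$. Distinct vectors of this form satisfy $\|a-a'\|\ge r$ and $\|a+a'\|\ge\sqrt3$. The sets $\{F_a>F_0\}$ are therefore disjoint. Their number is at least $(2r)^{-(n-2)}=(L\tau/(192\delta))^{(n-2)/2}$, and Proposition 5 applies.

(ii) Put $\beta=2\gamma\delta\le L/2$. For $a\in\mathbb R^{n-1}$ with $\|a\|\le\tau$ let

$$h_a(y)=\frac L{4\tau}\big(2a^Ty-\|a\|^2\big),\qquad h(y)=\max_{\|a\|\le\tau}h_a(y).$$

If $\pi(y)$ is the projection of $y$ onto the ball of radius $\tau$, then

$$h(y)-h_a(y)=\frac L{4\tau}\big(\|y-a\|^2-\|y-\pi(y)\|^2\big)\ge\frac L{4\tau}\|\pi(y)-a\|^2.\tag{14}$$

Define the convex $L$-Lipschitz functions

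$$F_0(y,t)=h(y)-\beta\min\{t,2\sigma\},\qquad F_a(y,t)=\max\{F_0(y,t),\,h_a(y),\,h_{-a}(y)\}.$$

For $F_0$ we have $\nu_\sigma\ge\beta>\gamma\delta$. The affine minorants $h_{\pm a}$ touch $F_a$ at $(\pm a,0)$ and have opposite gradients. Thus $\nu_\tau=0$ for $F_a$.

If $F_a(y,t)>F_0(y,t)$, then $h(y)-h_{\pm a}(y)<2\beta\sigma$ for one of the signs. By (14), $\pi(y)$ is at distance less than $r/2$ from $a$ or from $-a$, where $r=8\sqrt{\gamma\delta\sigma\tau/L}\le\tau/4$.

Let $a$ run through a largest $r$-separated subset of a ball of radius $\tau/4$ whose centre has norm $3\tau/4$. Then also $\|a+a'\|\ge\tau$, so the sets $\{F_a>F_0\}$ are disjoint. Their number is at least $(\tau/(4r))^{n-1}$, and Proposition 5 gives the bound. $\square$

Combining Theorems 4, 5 and 8 determines both exponents.

**Corollary 2** *Fix $n\ge2$ and $0<\tau<\sigma\le1$, and let $L/\delta\to\infty$. Up to logarithmic factors, the deterministic and the randomized oracle complexity of $\mathrm{Aug}(\tau,\sigma,\gamma)$ are of order $(L/\delta)^{(n-2)/2}$ for every fixed $\gamma\in(1,\gamma_\sigma)$. Those of $\mathrm{Gol}(\tau,\sigma,\gamma)$ are of order $(L/\delta)^{(n-1)/2}$ for every fixed $\gamma>1$.*

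**Remark 2** For $\gamma=4$, the condition on the radii in Theorem 8(ii) is sharp up to a constant factor. If $\sigma\delta>2L\tau$, the inner loop test with $c_1=1/2$ solves $\mathrm{Gol}(\tau,\sigma,4)$ within the dimension-free bound of Theorem 3(ii). Indeed, acceptance gives $\nu_\sigma\le\mu_\sigma<4\delta$. If $\nu_\tau\le\delta$, then $\psi\ge-2L\tau-\sigma\delta>-2\sigma\delta$ on $\bar B_\sigma$, so (5) never holds.

## 5 Conclusions

We studied how hard it is to tell whether a given point of a DC problem is $(\tau,\delta)$-critical, for $0<\tau\le1$. The norm of the shortest augmented subgradient has the approximation threshold $\sqrt{1+\tau^{-2}}$. When $\partial f_2(x)$ is known, the inner loop of the ASM-DC, applied to the majorant (3), reaches every larger factor with a dimension-free number of subgradients. Every smaller factor is NP-hard to reach, even for the least absolute deviations objective.

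The results also show what the linearization error contributes. It makes a finite approximation factor possible, and below the threshold it lowers the exponent of the oracle complexity from $(n-1)/2$ to $(n-2)/2$. In the plane, this is the difference between a polynomial and a polylogarithmic number of calls.

All bounds are worst-case bounds, and Theorems 4 and 5 count oracle calls only. We have not determined the exact logarithmic factors in Corollary 2. The oracle complexity also remains open at $\gamma=\gamma_\sigma$, and below the threshold when $\gamma=1$ or $\sigma=\tau$. In the last two cases only the lower bound is proved here.
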